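# Optimal Availability-Specific Regret for Sleeping Bandits with Steady Availability

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the optimal availability-specific regret of Bernoulli sleeping bandits with $K$ arms and horizon $T$, up to an additive $o(K\ln T)$, on every *steady* availability sequence. Sequences drawn i.i.d. are steady with high probability, even if their distribution depends on $T$. We assume that the means lie in a fixed finite subset of $(0,1)$ and that $\ln K=o(\ln T)$. Our lower bound holds for every algorithm with subpolynomial regret, even one that knows the sequence. It is attained by an algorithm that knows only $K$ and $T$. We also compute the regret of Thompson Sampling to the same accuracy. Its leading term is at most $e$ times the optimal one. The constant $e$ cannot be lowered, even when each arm is independently available with probability $1/2$.

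## 1 INTRODUCTION

In the *sleeping multi-armed bandit* (SMAB) problem, only some of the arms are available in each round, and an algorithm competes with the best available arm. Chatterjee et al. (2017) analyzed Thompson Sampling (TS-SMAB) in this model. For means $\mu_1>\dots>\mu_K$ and an availability sequence $\mathcal A$, their main bound is

$$R_{\mathcal A}(T)\le\sum_{i<j}\frac{32\ln(a_{j,T})}{\Delta_{i,j}^2}\,\Delta_{i,i+1}+O(1),\tag{1}$$

where $\Delta_{i,j}=|\mu_i-\mu_j|$ and $a_{j,T}$ counts the rounds in which arm $j$ is available. They simulated constant, periodic and random availability, and asked whether TS-SMAB is asymptotically optimal.

We ask what should replace (1) on sequences of these kinds. The answer depends on the fact that the cost of exploring an arm varies between rounds. Pulling $j$ is cheap when the much better arms are asleep, and free when all better arms are asleep. Such rounds may be rare: if availability is decided by fair coins, arm $j$ is the best available arm with probability $2^{-j}$. An algorithm cannot always wait for them, because it must test $j$ against the stronger arms that $j$ meets in the meantime.

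Each exploratory pull therefore has a deadline. The best algorithm pays essentially the lowest price that appears before the deadline. Thompson Sampling pays the price of the comparison that sets the deadline.

**Our contributions**

The following results assume Bernoulli means in a fixed finite subset of $(0,1)$, with ties allowed, and $\ln K=o(\ln T)$. The first two concern steady sequences (Section 3.2) and hold up to an additive $o(K\ln T)$.

- We prove an explicit lower bound $L^*$ for all algorithms with subpolynomial regret (Theorem 1). A horizon-aware modification of TS-SMAB attains it (Theorem 2).
- We show that TS-SMAB has an explicit regret $L^{\rm TS}$ (Theorem 3), and that $L^*\le L^{\rm TS}\le eL^*$ (Theorem 4).
- For independently available arms, we find the leading term of the total regret over an infinite horizon, in the limit of rare outages or of many arms per mean (Theorem 5). The ratio of the two leading constants approaches $e$ for geometrically spaced means and $2$ for equally spaced means (Theorem 6).

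## 2 RELATED WORK

Kleinberg et al. (2010) introduced the stochastic SMAB problem. They gave logarithmic upper and lower bounds that match up to constants for worst-case availability. Chatterjee et al. (2017) proved (1), and Huang et al. (2026) give gap-free bounds for Thompson Sampling in sleeping semi-bandits. When all arms are always available, Thompson Sampling attains the lower bound of Lai and Robbins (1985), as shown by Kaufmann et al. (2012) and Agrawal and Goyal (2013).

The work closest to ours is that of Hao et al. (2020) on Gaussian linear contextual bandits, which include sleeping bandits with i.i.d. availability. They find the optimal coefficient of $\ln T$ for a *fixed* context distribution; see also Tirinzoni et al. (2020). That coefficient depends only on the support of the distribution. It vanishes when the optimal actions span the space, in which case they show that optimism has bounded regret. They point out that these asymptotics hide the effect of rare contexts, and leave the finite-time dependence open. For Bernoulli sleeping bandits, we obtain the leading term uniformly over availability distributions. This includes cases in which the fixed-distribution coefficient is zero.

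Exploring when it is cheap is the idea behind opportunistic bandits (Wu et al., 2018), where an observed load scales the regret. Hao et al. (2022) give examples in which ignoring the context distribution is costly. Sellke and Valiant (2026) prove that Thompson Sampling is 2-competitive for the Bayesian number of mistakes, which is a different criterion from ours.

Our lower bound uses change of measure in the form given by Garivier et al. (2019). Lemma 1 and inequality (9) adapt the analysis of Agrawal and Goyal (2013). The averaging step in Theorem 4 is in the style of the classical proofs of Hardy's and Carleman's inequalities.

## 3 PRELIMINARIES

### 3.1 THE MODEL

Fix $\mathcal V=\{v_1>\dots>v_M\}\subset(0,1)$ with $M\ge2$, unknown to the algorithm, and write $\Delta_{i,k}=|v_i-v_k|$. There are $K\ge2$ arms. Arm $j$ gives independent Bernoulli rewards with mean $\mu_j=v_{\ell(j)}$, and we call $\ell(j)$ its *level*. The setting of (1) is $K=M$ and $\ell(j)=j$.

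The sequence $\mathcal A=(A_t)$ is fixed in advance. In round $t$ the algorithm observes $A_t\subseteq[K]$ and pulls an arm $i_t\in A_t$. Empty rounds are skipped. The *level of the round* is $h_t=\min_{j\in A_t}\ell(j)$. The *count* $n_{j,t}$ is the number of pulls of $j$ before round $t$.

Let $N_{i,j}$ be the number of pulls of $j$ in rounds $t\le T$ with $h_t\le i$. Then

$$R_{\mathcal A}(T)=\mathbb E\sum_{t\le T}(v_{h_t}-\mu_{i_t})=\sum_j\sum_{i<\ell(j)}\Delta_{i,i+1}\,\mathbb E N_{i,j}.\tag{2}$$

**Table 1: Notation** (for $k\le\ell(j)$ and $T\ge3$)

| Notation | Definition |
|---|---|
| $b_{k,j}(t)$ | Number of rounds $s\le t$ with $j\in A_s$ and $h_s=k$ |
| $a_{k,j}(t)$ | Number of rounds $s\le t$ with $j\in A_s$ and $h_s\ge k$ |
| $u_{k,j}$ | $\ln(1+a_{k,j}(T))$, which is nonincreasing in $k$ |
| $r_{k,j}$ | $e^{u_{k,j}}/T$, which lies in $[1/T,2]$ |
| $d_{k,j}$ | Bernoulli divergence $\mathrm{KL}(\mu_j,v_k)$ |
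| $\lambda$ | $\ln T$ |
| $\Gamma$ | $K\lambda^3$ |
| $\eta$ | $(\ln\Gamma/\lambda)^{1/5}$ |

When an arm $j$ is fixed, we drop its subscript and write $\ell=\ell(j)$.

All limits are taken as $\eta\to0$, which is equivalent to $T\to\infty$ with $\ln K=o(\ln T)$. Constants, including those in $O(\cdot)$, depend only on $\mathcal V$. **Throughout, $\eta$ is below a sufficiently small constant that depends only on $\mathcal V$.** We will often use that $\Gamma=T^{\eta^5}$, that $\eta^{-5}\le\lambda$, and that $e^{c\eta^4\lambda}$ exceeds any fixed power of $\Gamma$ for a constant $c>0$.

An algorithm is *uniformly good* if, for every finite $\mathcal V\subset(0,1)$, it satisfies $\max_{\mathcal A}R_{\mathcal A}(T)\le T^{o(1)}$ uniformly over means in $\mathcal V$. Such an algorithm may be told $T$ and $\mathcal A$ in advance.

### 3.2 STEADY AVAILABILITY

We call $\mathcal A$ *steady* (for the given means) if, for all $j$, all $k\le\ell(j)$ and all $t\le T$,

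$$\left\lfloor\frac{b_{k,j}(T)\,t}{\Gamma T}\right\rfloor\le b_{k,j}(t)\le\Gamma\,\frac{b_{k,j}(T)\,t}{T}.\tag{3}$$

Thus each kind of round occurs at a roughly constant rate, but the rates themselves are unrestricted. Summing (3) over levels gives

$$r_{k,j}\,t/\Gamma-2M\le a_{k,j}(t)\le\Gamma r_{k,j}\,t.\tag{4}$$

The following proposition is proved in Section 5.1.

**Proposition 1.** *Every periodic sequence with period at most $K$ is steady. If $A_1,\dots,A_T$ are exchangeable, for example i.i.d., then the sequence is steady with probability $1-O(\lambda^{-2})$.*

### 3.3 THE ALGORITHMS

Let $S_{j,n}$ be the sum of the first $n$ rewards of arm $j$. A *Thompson step* draws independent samples $\theta_{j,t}\sim\mathrm{Beta}(S_{j,n}+1,n-S_{j,n}+1)$, with $n=n_{j,t}$, for all $j\in A_t$. It then pulls the arm with the largest sample. TS-SMAB takes a Thompson step in every round. Our algorithm adds two rules.

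**Algorithm 1: TS-BARGAIN**

*Input:* $K$ and $T$. Put $n_0=\lceil\eta\lambda\rceil$, and let $\tilde\mu_j=S_{j,n_0}/n_0$ once this value has been observed. In each nonempty round $t\le T$:

1. **Warm-up.** If some $j\in A_t$ has $n_{j,t}<n_0$, pull it and end the round.
2. **Bargain.** Otherwise record $z_t=\max_{j\in A_t}\tilde\mu_j$. For $j\in A_t$, let $H_{j,t}$ be the set of earlier non-warm-up rounds in which $j$ was available.
   - The round is a *bargain* for $j$ if at most $2\Gamma$ rounds $s\in H_{j,t}$ have $z_s<z_t-2\eta$.
   - Arm $j$ is *due* if
   $$Q_{j,t}:=\sum_{s\in H_{j,t}:\ z_s\ge\tilde\mu_j+5\eta}\exp\big(-n_{j,t}\,\mathrm{KL}(\tilde\mu_j+2\eta,\,z_s-2\eta)\big)>\Gamma^{-6}.$$

   If the round is a bargain for some due arm, pull such an arm and end the round.
3. Otherwise take a Thompson step.

After round $T$, take only Thompson steps.

The sum $Q_{j,t}$ estimates how often Thompson Sampling would explore $j$ if the past rounds were replayed. The algorithm makes these pulls slightly early, in rounds that are among the cheapest seen so far.

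## 4 REGRET ANALYSIS

For $i<\ell(j)$, define

$$n^*_{i,j}=\max_{k\le i}\frac{u_{k,j}-u_{i+1,j}}{d_{k,j}},\qquad n^{\rm TS}_{i,j}=\max_{k\le i}\ \min_{i<h\le\ell(j)}\frac{u_{k,j}-u_{h,j}}{d_{k,j}-d_{h,j}},$$

and put

$$L^*=\sum_j\sum_{i<\ell(j)}\Delta_{i,i+1}\,n^*_{i,j},\qquad L^{\rm TS}=\sum_j\sum_{i<\ell(j)}\Delta_{i,i+1}\,n^{\rm TS}_{i,j}.$$

Our main result is that $L^*$ is the optimal availability-specific regret on steady sequences.

**Theorem 1.** *Every uniformly good algorithm satisfies $\mathbb EN_{i,j}\ge n^*_{i,j}-o(\ln T)$, uniformly over means in $\mathcal V$, steady sequences and pairs $i<\ell(j)$. Consequently, on steady sequences,*
$$R_{\mathcal A}(T)\ge L^*-o(K\ln T).$$

**Theorem 2.** *TS-BARGAIN is uniformly good. On steady sequences it satisfies*
$$R_{\mathcal A}(T)\le L^*+O(\eta K\ln T).$$

**Theorem 3.** *TS-SMAB is uniformly good. On steady sequences it satisfies*
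$$|R_{\mathcal A}(T)-L^{\rm TS}|=O(\eta K\ln T).$$

To compare the two leading terms, let $\sigma_-^2$ and $\sigma_+^2$ be the minimum and maximum of $v(1-v)$ on $[v_M,v_1]$. Define

$$\Sigma=\sum_j\sum_{i<\ell(j)}\frac{u_{i,j}-u_{i+1,j}}{\Delta_{i,\ell(j)}}.$$

**Theorem 4.** *For any numbers $u_{k,j}\ge0$ that are nonincreasing in $k$,*
$$L^{\rm TS}\le\min\{e,\ 2\sigma_+/\sigma_-\}\,L^*\qquad\text{and}\qquad\tfrac12\sigma_-^2\,\Sigma\le L^*\le L^{\rm TS}\le2\sigma_+^2\,\Sigma.$$

**Corollary 1.** *On steady sequences, the regret of TS-SMAB is at most $e$ times that of any uniformly good algorithm, plus $o(K\ln T)$.*

We can now compare with (1). For distinct means, taking $h=j$ in the definition of $n^{\rm TS}_{i,j}$ and using Pinsker's inequality gives

$$n^{\rm TS}_{i,j}\le\frac1{2\Delta_{i,j}^2}\ln\frac{1+a_{j,T}}{1+w_{j,T}},$$

where $w_{j,T}$ counts the rounds in which $j$ is the best available arm. So on steady sequences, and at the cost of a larger remainder, the constant $32$ becomes $1/2$ and the availability count becomes a ratio of counts. Theorems 1 and 3 give the limits of any further improvement of the leading term.

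### 4.1 PROOF OF THE LOWER BOUND (THEOREM 1)

We apply a change of measure at a time before the cheap rounds have begun to appear.

*Proof of Theorem 1.* Fix an arm $j$, levels $k\le i<\ell$, and $0<\varepsilon<(1-v_1)/2$. Put $w=r_k/r_{i+1}$, so that $\ln w=u_k-u_{i+1}\le2\lambda$. Since $\varepsilon$ is arbitrary, it suffices to prove

$$\mathbb EN_{i,j}\ge(\ln w)/d_k-O(\varepsilon\lambda)-o(\lambda).$$

We may therefore assume that $w\ge T^\varepsilon$ and that $\mathbb EN_{i,j}\le2\lambda/d_k$.

Let $t=\lfloor1/(\Gamma r_{i+1})\rfloor\le T$. Since $r_k\le2$, the number being rounded is at least $T^\varepsilon/(2\Gamma)\ge1$. Hence $t\ge1/(2\Gamma r_{i+1})$, and (4) gives

$$a_{i+1}(t)\le1,\qquad W:=a_k(t)\ge\frac{w}{2\Gamma^2}-2M\ge\frac w{4\Gamma^2}.$$

Let $N$ be the number of pulls of $j$ in the first $t$ rounds, and let $E=\{N\le W/2\}$. The first inequality shows that $N\le N_{i,j}+1$. By Markov's inequality, $\mathbb P(E)=1-o(1)$.

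Now raise the mean of $j$ to $v_k+\varepsilon$, and let $\mathbb P'$ be the resulting law. In each of the $W$ rounds counted by $a_k(t)$, failing to pull $j$ now costs at least $\varepsilon$. Uniform goodness for $\mathcal V\cup\{v_k+\varepsilon\}$ gives $\mathbb P'(E)\,\varepsilon W/2\le T^{o(1)}$, so $\mathbb P'(E)\le T^{o(1)}/w$.

The chain rule and data processing for relative entropy, applied to the first $t$ rounds, yield

$$\mathbb E[N]\,\mathrm{KL}(\mu_j,v_k+\varepsilon)\ge\mathrm{KL}(\mathbb P(E),\mathbb P'(E))\ge\mathbb P(E)\ln\frac1{\mathbb P'(E)}-\ln2\ge\ln w-o(\lambda).$$

Since $\mathrm{KL}(\mu_j,v_k+\varepsilon)=d_k+O(\varepsilon)$, the required inequality follows. The regret bound follows from (2). □

### 4.2 PROOFS OF THEOREMS 2 AND 3

Both proofs rely on two lemmas, which we state here and prove in Section 4.3. The lemmas hold for every availability sequence. They apply to any policy that decides in each round, before drawing samples, either to take a Thompson step or to *override* it with another pull.

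Fix $\delta_0>0$ smaller than one tenth of every gap in $\mathcal V\cup\{0,1\}$. We may assume $3\eta\le\delta_0$. For $0<\delta\le\delta_0$, put

$$d_{k,j}(\delta)=\mathrm{KL}(\mu_j+\delta,v_k-\delta)\ \text{ for }k<\ell(j),\qquad d_{\ell(j),j}(\delta)=0.$$

Then $d_{k,j}(\delta)=d_{k,j}-O(\delta)$. Fix a constant $B$ such that $B\,d_{k,j}(\delta_0)\ge3$ whenever $k<\ell(j)$.

A Thompson pull of $j$ at count $n$ in round $t$ is *$\delta$-regular* if $\theta_{j,t}>v_{h_t}-\delta$ and $S_{j,n}\le n(\mu_j+\delta)$. Other Thompson pulls are *$\delta$-irregular*.

**Lemma 1.** *Let $0<\delta\le\delta_0$.*

*(a) The expected number of $\delta$-irregular pulls, over all arms and all time, is $O(K\delta^{-4})$.*

*(b) Given the past, a Thompson step in a round of level $k$ makes a $\delta$-regular pull of an available arm $j$ with count $n$ with probability at most $e^{-nd_{k,j}(\delta)}$. This is at most $T^{-3}$ if $k<\ell(j)$ and $n\ge B\lambda$.*

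**Lemma 2** (Deadline for a pull). *There is a constant $C_1>0$ with the following property. Suppose the policy makes at most $\Gamma$ overrides. Let $t\le T$ and $k\le\ell(j)$, and let $0\le n\le B\lambda$ be an integer such that*
$$a_{k,j}(t)\ge e^{nd_{k,j}}\,T^{C_1\eta}.$$
*Then, with probability at least $1-1/\Gamma$, arm $j$ is pulled more than $n$ times in the first $t$ rounds.*

By Lemma 1 with $\delta=\delta_0$, Thompson steps contribute $O(K\lambda)$ regret up to time $T$ on every sequence. In particular, TS-SMAB is uniformly good.

In the rest of this subsection, "regular" means $\eta$-regular. The expected number of irregular pulls is then $O(K\eta^{-4})=O(\eta K\lambda)$.

*Proof of Theorem 2.* If $j$ is due, Pinsker's inequality gives $Te^{-2\eta^2n_{j,t}}>\Gamma^{-6}$, so $n_{j,t}<\lambda/\eta^2$. Including warm-up, there are therefore at most $K\lambda^2\le\Gamma$ overrides. The regret is thus $O(K\lambda^2)$ on every sequence, and the algorithm is uniformly good.

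Now let $\mathcal A$ be steady. Let $G$ be the event that $|\tilde\mu_j-\mu_j|\le\eta$ for all $j$. Hoeffding's inequality gives $\mathbb P(G^c)\le2Ke^{-2\eta^3\lambda}\le1/\Gamma$. On $G$, every non-warm-up round has $|z_s-v_{h_s}|\le\eta$. Consequently:

- We have $z_s<z_t-2\eta$ if and only if $h_s>h_t$.
- The sum $Q_{j,t}$ runs over exactly those $s\in H_{j,t}$ with $h_s<\ell(j)$.
- In a term of $Q_{j,t}$ with $h_s=k$, the divergence lies in $[d_{k,j}(3\eta),d_{k,j}(\eta)]$.

Fix an arm $j$.

**Step 1: Counting the bargain pulls.** Suppose that $G$ holds and that the bargain rule pulls $j$ in a round $t$ with $h_t\le i<\ell$. Allowing for warm-up rounds, we have $a_{i+1}(t)\le3\Gamma$. By (4), $r_{i+1}t\le4\Gamma^2$. Using (4) again, $b_k(t)\le4\Gamma^3e^{u_k-u_{i+1}}$ for every $k$. Since $j$ is due, some $k<\ell$ satisfies

$$4\Gamma^3\exp\big(u_k-u_{i+1}-n_{j,t}\,d_k(3\eta)\big)>\Gamma^{-6}/M.$$

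Hence $n_{j,t}\le n^*_{i,j}+O(\eta\lambda)$, where for $k>i$ we use $u_k\le u_{i+1}$. At most one pull of $j$ is made at each count. So on $G$, overrides contribute at most $n^*_{i,j}+O(\eta\lambda)$ to $N_{i,j}$, warm-up included.

**Step 2: The bargain pulls keep ahead of Thompson Sampling.** We claim that on $G$, every Thompson round $t\le T$ of level $k<\ell$ with $j\in A_t$ satisfies

$$b_k(t)\,e^{-n_{j,t}d_k(\eta)}\le1/\Gamma.\tag{5}$$

If $b_k(t)\le\Gamma^6$, this follows from $n_{j,t}\ge n_0\ge\eta\lambda$. So assume $b_k(t)>\Gamma^6$.

Let $h\in[k,\ell]$ be the largest level with $a_h(t)>2\Gamma$. By the maximality of $h$, every non-warm-up round counted by $a_h(t)$ is a bargain for $j$. Among the last $\lfloor\Gamma\rfloor+1$ rounds counted by $a_h(t)$, some round $s$ is not an override. Arm $j$ was not due in that round, so $Q_{j,s}\le\Gamma^{-6}$.

We have $a_h(s)\ge a_h(t)/2$. By (4), $a_h(s)\le\Gamma r_hs$ and $r_ht\le2\Gamma a_h(t)$. Together these give $s\ge t/(4\Gamma^2)$. The two sides of (3) now give $b_k(s)\ge b_k(t)/(4\Gamma^4)-1$.

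Therefore $H_{j,s}$ contains at least $b_k(s)-1-\Gamma\ge b_k(t)/\Gamma^5$ rounds of level $k$. Since $n_{j,s}\le n_{j,t}$, each contributes at least $e^{-n_{j,t}d_k(\eta)}$ to $Q_{j,s}$. This proves (5).

**Step 3: Summing the costs.** Whether (5) holds in a round is determined by the past. By Lemma 1(b), the expected number of regular suboptimal pulls of $j$ in rounds satisfying (5) is at most $M\sum_{m\le T}1/(m\Gamma)\le1$.

Every other regular suboptimal pull occurs on $G^c$. Those at counts at least $B\lambda$ number at most $T^{-2}$ per arm in expectation. Those at smaller counts, together with all overrides on $G^c$, contribute at most $(K(B\lambda+1)+\Gamma)\,\mathbb P(G^c)=O(1)$.

Adding the irregular pulls and Step 1, and applying (2), completes the proof. □

*Proof of Theorem 3.* Fix $j$ and define

$$\Phi_k(n)=u_k-nd_k,\qquad V(n)=\max_{k\le\ell}\Phi_k(n).\tag{6}$$

Note that $\Phi_\ell(n)=u_\ell\ge0$. For an integer $0\le n\le B\lambda$, let *pull $n$* denote the pull of $j$ made at count $n$. We show that it typically occurs at a level that nearly attains $V(n)$.

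**Step 1: The time of pull $n$.** Put $t_n=\lceil T^{1+(C_1+1)\eta}e^{-V(n)}\rceil$. Since $e^{V(n)}\le T+1$, rounding increases this number by a factor of at most $2$. If $t_n\le T$ and $k$ attains $V(n)$, then (4) gives

$$a_k(t_n)\ge e^{nd_k}T^{(C_1+1)\eta}/\Gamma-2M\ge e^{nd_k}T^{C_1\eta}.$$

By Lemma 2, pull $n$ then occurs by time $t_n$ with probability at least $1-1/\Gamma$.

**Step 2: The level of pull $n$.** Let $k\le\ell$ be arbitrary. By Step 1, Lemma 1(b) and (4), the probability that pull $n$ occurs by time $T$, is regular, and lies in a round of level $k$ is at most

$$1/\Gamma+a_k(\min\{t_n,T\})\,e^{-nd_k(\eta)}\le1/\Gamma+T^{O(\eta)}e^{\Phi_k(n)-V(n)}.$$

Choose $\gamma=C_2\eta\lambda$ with a sufficiently large constant $C_2\ge C_1+1$. Then this probability is at most $2/\Gamma$ whenever $\Phi_k(n)\le V(n)-\gamma$. Moreover, $t_n\le T$ whenever $V(n)\ge\gamma$.

**Step 3: Summing over counts.** Fix $i<\ell$, and note that $n^{\rm TS}_{i,j}\le2\lambda/d_i\le B\lambda$. For $k\le i<h\le\ell$,

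$$\Phi_k(n)-\Phi_h(n)=(d_k-d_h)\Big(\frac{u_k-u_h}{d_k-d_h}-n\Big),\tag{7}$$

and $d_k-d_h\ge c$ for a constant $c>0$. There are two main cases.

- If $n\le n^{\rm TS}_{i,j}-\gamma/c$, then $\Phi_h(n)\le V(n)-\gamma$ for all $h>i$. Taking $h=\ell$ gives $V(n)\ge\gamma$. So with probability $1-O(1/\Gamma)$, pull $n$ occurs by time $T$ and is either irregular or counted by $N_{i,j}$.
- If $n\ge n^{\rm TS}_{i,j}+\gamma/c$, then $\Phi_k(n)\le V(n)-\gamma$ for all $k\le i$. So pull $n$ is a regular pull counted by $N_{i,j}$ with probability $O(1/\Gamma)$.

Only $O(\eta\lambda)$ counts lie between these cases, and Lemma 1(b) handles counts above $B\lambda$. Therefore

$$|\mathbb EN_{i,j}-n^{\rm TS}_{i,j}|\le O(\eta\lambda)+\mathbb E[\text{number of irregular pulls of }j].$$

Summing over $i$ and $j$ in (2) proves the theorem. □

### 4.3 PROOFS OF THE KEY LEMMAS (LEMMAS 1 AND 2)

We may draw all rewards of every arm in advance. For $y\in(0,1)$, let $p_{j,n}(y)$ be the probability that the Beta sample of $j$ at count $n$ exceeds $y$. Write $s=S_{j,n}$, and let $f_{n,y}$ be the probability mass function of $\mathrm{Bin}(n,y)$. The standard identity $p_{j,n}(y)=\mathbb P(\mathrm{Bin}(n+1,y)\le s)$ and the usual binomial estimates give

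$$\begin{aligned}
p_{j,n}(y)&\ge(1-y)f_{n,y}(s)\ge\tfrac{1-y}{n+1}\,e^{-n\mathrm{KL}(s/n,y)},\\
p_{j,n}(y)&\le e^{-n\mathrm{KL}(s/n,y)}\quad\text{if }s\le ny,\\
1-p_{j,n}(y)&\le e^{-n\mathrm{KL}(s/n,y)}\quad\text{if }s\ge ny.
\end{aligned}\tag{8}$$

The exponents are read as $0$ when $n=0$.

Let $Z_{j,n}(y)$ count the Thompson rounds in which $j$ is available with count $n$ and all samples are at most $y$. Then

$$\mathbb E[Z_{j,n}(y)\mid\text{all rewards}]\le1/p_{j,n}(y)-1.\tag{9}$$

To see this, consider a Thompson round in which $j$ is available with count $n$. Let $p=p_{j,n}(y)$, and let $\pi$ be the conditional probability that all other samples are at most $y$. The round is counted with probability $\pi(1-p)$, while $j$ is pulled with probability at least $\pi p$. Summing over rounds gives (9), because $j$ is pulled at count $n$ at most once.

*Proof of Lemma 1.* Part (b) is trivial for $k=\ell(j)$. Otherwise it follows from the second line of (8).

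For (a), Hoeffding's inequality shows that the pulls with $S_{j,n}>n(\mu_j+\delta)$ number $O(\delta^{-2})$ per arm in expectation. Every other irregular pull occurs in a round counted by some $Z_{j,n}(\mu_j-\delta)$, where $j$ is a best available arm. By (9), it suffices to show that

$$\sum_{n\ge0}\mathbb E[1/p_{j,n}(y)-1]=O(\delta^{-4})\qquad\text{for }y=\mu_j-\delta.$$

The quantity $n^{-1}\ln(f_{n,\mu_j}(s)/f_{n,y}(s))$ is an increasing affine function of $s/n$, with slope $O(\delta)$. At $s/n=y$ it equals $-\mathrm{KL}(y,\mu_j)\le-2\delta^2$. Hence it is at most $-\delta^2$ for $s/n\le y+c\delta$, where $c>0$ is a small constant.

By the first line of (8), these values of $s$ contribute at most $(n+1)e^{-n\delta^2}/(1-y)$ to the $n$th term. For the remaining values of $s$ we have $n\ge1$, and the third line of (8) gives $1/p_{j,n}(y)-1\le1/(e^{2nc^2\delta^2}-1)$. Both bounds sum to $O(\delta^{-4})$. □

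*Proof of Lemma 2.* Call a Thompson round *high* if the sample of the pulled arm exceeds that arm's mean by more than $\eta$. Each arm is pulled $O(\lambda/\eta^2)$ times at counts below $2\lambda/\eta^2$. In expectation, it is pulled $O(\eta^{-2})$ times while its empirical mean exceeds its mean by more than $\eta/2$. In all other rounds, (8) shows that it causes a high round with probability at most $1/T$. So the expected number of high rounds up to time $T$ is $O(K\lambda/\eta^2)\le\Gamma$.

Put $y=v_k+\eta$. Let $F$ be the event that $|S_{j,m}-m\mu_j|\le\eta\lambda$ for all $m\le B\lambda$. By Hoeffding's inequality, $\mathbb P(F^c)\le2B\lambda e^{-2\eta^2\lambda/B}\le\Gamma^{-2}$.

The function $\mathrm{KL}(\cdot,y)$ is convex and bounded by a constant on $[0,1]$. Hence

$$\mathrm{KL}(x,y)\le\mathrm{KL}(\mu_j,y)+O(|x-\mu_j|)\le d_k+O(\eta+|x-\mu_j|).$$

On $F$, the first line of (8) therefore gives $1/p_{j,m}(y)\le e^{nd_k}T^{O(\eta)}$ for all $m\le n$.

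Suppose that $j$ is pulled at most $n$ times in the first $t$ rounds. Then every round counted by $a_k(t)$ is an override, is high, or is counted by $Z_{j,m}(y)$ for some $m\le n$. By (9) and Markov's inequality, this has probability at most

$$\Gamma^{-2}+\frac{2\Gamma+(n+1)\,e^{nd_k}T^{O(\eta)}}{a_k(t)}.$$

For a sufficiently large $C_1$, this is at most $1/\Gamma$. □

### 4.4 PROOF OF THE COMPARISON (THEOREM 4)

*Proof of Theorem 4.* It suffices to treat the contribution of one arm $j$. Put $g_k=v_k-\mu_j$, and for $0\le g\le g_1$ let

$$D(g)=\mathrm{KL}(\mu_j,\mu_j+g)=\int_0^g\frac{s\,ds}{(\mu_j+s)(1-\mu_j-s)}.\tag{10}$$

The function $D$ is convex and increasing, and $g^2/(2\sigma_+^2)\le D(g)\le g^2/(2\sigma_-^2)$.

**Step 1: The two prices of a pull.** Define $V(n)$ by (6) for real $n\ge0$. Let $y(n)=g_k$ for the largest $k$ attaining $V(n)$. Let $x(n)=g_k$ for the largest $k$ with $u_k\ge V(n)$. Since $u_k\ge\Phi_k(n)$, we have $x\le y$.

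By (7), $y(n)\ge g_i$ if and only if $n<n^{\rm TS}_{i,j}$. Also, $x(n)\ge g_i$ if and only if $V(n)>u_{i+1}$, which is equivalent to $n<n^*_{i,j}$. Hence $j$ contributes $\int_0^\infty y$ to $L^{\rm TS}$ and $\int_0^\infty x$ to $L^*$. In particular, $L^*\le L^{\rm TS}$.

The function $V$ is piecewise linear, with $-V'=D(y)$ almost everywhere. If $x(n)=g_k$ and $n'>n$, then $V(n)\le u_k\le V(n')+n'D(x(n))$. Therefore

$$D(x(n))\ge\frac1{n'}\int_n^{n'}D(y(s))\,ds.\tag{11}$$

**Step 2: The factor $e$.** Take $n'=en$ in (11). Since $D(0)=0$, Jensen's inequality for the uniform distribution on $[0,en]$ gives $x(n)\ge\frac1{en}\int_n^{en}y(s)\,ds$. Thus

$$\int_0^\infty x(n)\,dn\ge\frac1e\int_0^\infty y(s)\int_{s/e}^s\frac{dn}n\,ds=\frac1e\int_0^\infty y(s)\,ds.$$

**Step 3: The factor $2\sigma_+/\sigma_-$.** Take $n'=2n$. The quadratic bounds on $D$ and the Cauchy–Schwarz inequality give

$$\frac{\sigma_+}{\sigma_-}\,x(n)\ge\Big(\frac1{2n}\int_n^{2n}y(s)^2\,ds\Big)^{1/2}\ge\int_n^{2n}\frac{y(s)}s\,ds.$$

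The integral of the right side over $n>0$ equals $\frac12\int_0^\infty y$.

**Step 4: The bounds in terms of $\Sigma$.** Both $x(n)$ and $y(n)$ are positive exactly when $V(n)>u_\ell$. On that set,

$$y\le2\sigma_+^2D(y)/y\le2\sigma_+^2(-V')/x.$$

For $i<\ell$, we have $x(n)=g_i$ exactly when $V(n)\in(u_{i+1},u_i]$. Integrating gives $\int y\le2\sigma_+^2\sum_{i<\ell}(u_i-u_{i+1})/g_i$.

For the lower bound, let $U(g)=\max\{u_k:g_k\le g\}$, and suppose $g\in(g_{i+1},g_i)$. If $U(2g)>U(g)$, then $U(2g)=u_k$ for some $k\le i$ with $d_k\le2g^2/\sigma_-^2$. In either case,

$$n^*_{i,j}\ge\sigma_-^2\,\frac{U(2g)-U(g)}{2g^2}.$$

The right side vanishes for $g\ge g_1$. Integrating over $g$ gives

$$\sum_{i<\ell}\Delta_{i,i+1}n^*_{i,j}\ge\frac{\sigma_-^2}2\sum_{i<\ell}(u_i-u_{i+1})\int_{g_i/2}^{g_i}\frac{dg}{g^2}=\frac{\sigma_-^2}2\sum_{i<\ell}\frac{u_i-u_{i+1}}{g_i}.\qquad\square$$

## 5 PERIODIC AND RANDOM AVAILABILITY

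We now apply the results to the three kinds of availability simulated by Chatterjee et al. (2017). In their classical and "changing suboptimal arm" settings, the sequence is periodic and the best arm is always available. Then $u_{k,j}=0$ for $k\ge2$, so

$$L^*=L^{\rm TS}=\sum_{j\ge2}\frac{\Delta_{1,j}\ln(1+a_{j,T})}{\mathrm{KL}(\mu_j,\mu_1)}.$$

Thus TS-SMAB is optimal to leading order in both settings.

The same is true for i.i.d. availability when $K$ and the distribution stay fixed as $T\to\infty$. With high probability, each $u_{k,j}$ is then $0$ or $\lambda+O(1)$, and substitution gives $L^{\rm TS}=L^*+O(1)$. This optimality is not uniform in the distribution, as independent availability shows.

Suppose there are $m$ arms at each level, so that $K=mM$. In each round, each arm sleeps independently with probability $q\in(0,1/2]$. Regret is now also averaged over the availability. Define

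$$c^*=\sum_{i<l\le M}\Delta_{i,i+1}\max_{k\le i}\frac{i+1-k}{\mathrm{KL}(v_l,v_k)},$$

$$c^{\rm TS}=\sum_{i<l\le M}\Delta_{i,i+1}\max_{k\le i}\ \min_{i<h\le l}\frac{h-k}{\mathrm{KL}(v_l,v_k)-\mathrm{KL}(v_l,v_h)}.$$

**Theorem 5.** *Fix $\mathcal V$, let $m\ln(1/q)\to\infty$, and put $T=\lceil q^{-2K}\rceil$.*

*(a) The total regret of TS-SMAB over an infinite horizon is $(c^{\rm TS}+o(1))\,m^2\ln(1/q)$.*

*(b) The total regret of TS-BARGAIN with input $T$, over an infinite horizon, is $(c^*+o(1))\,m^2\ln(1/q)$.*

*(c) Every uniformly good algorithm has regret at least $(c^*-o(1))\,m^2\ln(1/q)$ at horizon $T$.*

The theorem covers distinct means with rare outages ($m=1$, $q\to0$) and fair coins with many arms ($q=1/2$, $m\to\infty$). By Theorem 4 with $u_{k,j}=\ell(j)-k$,

$$\frac{\sigma_-^2}2\sum_{i<l}\frac1{\Delta_{i,l}}\le c^*\le c^{\rm TS}\le2\sigma_+^2\sum_{i<l}\frac1{\Delta_{i,l}}.$$

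So the total regret is governed by the inverse gaps of *all* pairs of levels. By contrast, the worst-case bounds of Kleinberg et al. (2010) involve only adjacent pairs.

**Theorem 6.** *The supremum of $c^{\rm TS}/c^*$ over finite sets $\mathcal V\subset(0,1)$ equals $e$. For the equally spaced means $v_i=\frac12-(i-1)\Delta$,*
$$\lim_{M\to\infty}\ \lim_{\Delta\to0}\ c^{\rm TS}/c^*=2.$$

Together, Theorems 5 and 6 show that the constant in Corollary 1 is best possible, even for fair coins.

### 5.1 PROOFS OF PROPOSITION 1 AND THEOREM 5

*Proof of Proposition 1.* Fix $k$ and $j$, and write $b(t)=b_{k,j}(t)$. We may assume $b(T)>0$.

Suppose the period is $P\le K$, with $\beta$ counted rounds per period. For $t\ge P$, and in particular for $t=T$, we have $\beta t/(2P)\le b(t)\le2\beta t/P$. This gives (3) for $t\ge P$. For $t<P$, the left side of (3) is $0$, and $b(t)\le\beta t\le2P\,b(T)t/T$.

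In the exchangeable case, condition on $b(T)$. The counted rounds form a uniformly random subset of $[T]$ of that size, so $b(t)/t$ is a reverse martingale. By Doob's inequality, the upper bound in (3) fails with probability at most $1/\Gamma$.

If the lower bound fails, then $b(t_s)<s$ for some integer $s\ge1$ with $t_s:=\lceil s\Gamma T/b(T)\rceil\le T$. The variable $b(t_s)$ is hypergeometric, with mean at least $s\Gamma$ and variance at most its mean. By Chebyshev's inequality, the failure probability is at most $\sum_{s\le T}4/(s\Gamma)=O(\lambda/\Gamma)$. A union bound over at most $KM$ pairs completes the proof. □

*Proof of Theorem 5.* Put $\Lambda=m\ln(1/q)$. Then $\lambda=\Theta(\Lambda)$ and $K=O(\Lambda)$. Hence $\eta\to0$, and $o(K\lambda)=o(m\Lambda)$.

**Step 1: Regret up to time $T$.** For $k\le\ell(j)$,

$$\mathbb P(j\in A_t,\ h_t\ge k)=(1-q)e^{-(k-1)\Lambda}\ge T^{-1/2}.\tag{12}$$

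By Chebyshev's inequality and Proposition 1, with probability $1-O(\lambda^{-2})$ the sequence is steady and $u_{k,j}=\lambda-(k-1)\Lambda+O(1)$ for all $j$ and $k\le\ell(j)$. On this event,

$$L^*=m\Lambda c^*+O(K),\qquad L^{\rm TS}=m\Lambda c^{\rm TS}+O(K).$$

Both algorithms have regret $O(K\lambda^2)$ on every sequence, so the complementary event contributes $O(K)$. Theorems 1–3 now give all three claims for the regret up to time $T$.

**Step 2: Regret after time $T$.** We show that this is $O(K)$ for both algorithms. Neither makes overrides after $T$, and the $\delta_0$-irregular pulls contribute $O(K)$ by Lemma 1(a).

For $s\ge0$, let $T_s=T^{2^s}$. Let $\lambda_s$, $\Gamma_s\ge\Gamma$ and $\eta_s\le\eta$ be the corresponding parameters. Fix $j$. By (12) and Chebyshev's inequality, with probability at least $1-1/\Gamma_s$,

$$a_{\ell(j),j}(T_s)\ge\sqrt{T_s}/2\ge T_s^{C_1\eta_s}.$$

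Apply Lemma 2 at horizon $T_s$, with $k=\ell(j)$ and $n=\lfloor B\lambda_s\rfloor$. It shows that $j$ has more than $B\lambda_s$ pulls by time $T_s$, except with total probability at most $2/\Gamma_s$.

By Lemma 1(b), the expected number of $\delta_0$-regular suboptimal pulls of $j$ in $(T_s,T_{s+1}]$ is therefore at most

$$2(B\lambda_s+1)/\Gamma_s+T_s^2\cdot T_s^{-3}.$$

Since $\lambda_s=2^s\lambda$ and $\Gamma_s=K\lambda_s^3$, these bounds sum to $O(1)$. □

### 5.2 PROOF OF TIGHTNESS (THEOREM 6)

*Proof of Theorem 6.* Both upper bounds follow from Theorem 4, because $\sigma_+/\sigma_-\to1$ as $\Delta\to0$ for equally spaced means. For the lower bounds, let $c_l^*$ and $c_l^{\rm TS}$ be the contributions of level $l$. We use the notation of Section 4.4 with $u_k=l-k$.

**Geometric means.** Let $v_i=\varepsilon e^{-\beta i}$, where $0<\varepsilon<1$ and $\beta>0$. By (10), $D(g)\le g/(1-\varepsilon)$. Hence

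$$c_l^{\rm TS}=\int_0^\infty y\ge(1-\varepsilon)\int_0^\infty(-V')=(1-\varepsilon)(l-1).$$

Equation (10) also gives $\mathrm{KL}(v_l,v_k)\ge v_k\,\psi(v_l/v_k)$, where $\psi(x)=1-x+x\ln x$. The function $\psi$ is positive and decreasing on $(0,1)$, and tends to $1$ at $0$. For $k\le i$,

$$\frac{\Delta_{i,i+1}\,(i+1-k)}{v_k}=(e^\beta-1)(i+1-k)e^{-\beta(i+1-k)}\le\frac{e^\beta-1}{e\beta}.$$

Since $v_l/v_k\le e^{-\beta(l-i)}$, it follows that, as $l\to\infty$,

$$c_l^*\le\frac{e^\beta-1}{e\beta}\sum_{s=1}^{l-1}\frac1{\psi(e^{-\beta s})}=\frac{e^\beta-1}{e\beta}\,(l+o(l)).$$

Summing over $l\le M$ gives

$$\liminf_{M\to\infty}\frac{c^{\rm TS}}{c^*}\ge(1-\varepsilon)\frac{e\beta}{e^\beta-1}.$$

The right side tends to $e$ as $\varepsilon,\beta\to0$.

**Equally spaced means.** As $\Delta\to0$, we have $\mathrm{KL}(v_l,v_k)=(2+o(1))(l-k)^2\Delta^2$. Multiply both constants by $2\Delta$, pass to the limit, and consider the terms with $l-i=s$.

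Taking $k=i$ shows that the term of $c_l^{\rm TS}$ is at least

$$\min_{0\le s'<s}\frac{s-s'}{s^2-s'^2}=\frac1{2s-1}.$$

The term of $c_l^*$ is at most $\max_{s'\ge s}(s'-s+1)/s'^2$. This equals $1$ for $s=1$ and is at most $1/(4(s-1))$ for $s\ge2$.

The rescaled $c_l^{\rm TS}$ is therefore at least $\frac12\ln l-C$, and the rescaled $c_l^*$ is at most $\frac14\ln l+C$, for an absolute constant $C$. Summing over $l\le M$ and letting $M\to\infty$ completes the proof. □

## 6 CONCLUDING REMARKS

For means in a fixed finite set and $\ln K=o(\ln T)$, we identified the optimal regret and the regret of Thompson Sampling on steady sequences, up to $o(K\ln T)$. Thompson Sampling has the optimal coefficient of $\ln T$ for each fixed availability distribution. Uniformly over distributions and sets of means, its worst-case loss in the leading term is exactly a factor of $e$.

These are leading-order results. The remainder terms decay slowly, and we make no claim that TS-BARGAIN is better at moderate horizons. It remains open to remove its use of $T$, to allow gaps that shrink with $K$, and to characterize the optimal regret on sequences that are not steady.
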